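# Distributed Optimization of Low-Rank Objectives with Nearly Linear Communication for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a network of nodes that minimizes the average of private convex losses plus a common convex regularizer over a common convex body in $\mathbb R^d$. All functions are bounded, and the losses depend on the model through $m\le d$ private linear forms in total. This covers Lasso and logistic regression with fewer samples than features, where strong convexity necessarily fails. Gradient methods, compressed or not, pay polynomially in the inverse accuracy or in a condition number, while sending the data costs about $md$ numbers. We prove that $\tilde O(d+m^{3/2}\sqrt d)$ bits per link suffice on any fixed connected graph. The dependence on the accuracy is polylogarithmic, and no smoothness, conditioning, data similarity or structure of the regularizer is needed. The algorithm sums one short number over the network per iteration. It uses shared randomness, and local computation is unrestricted. For $m\le d^{1/3}$, the whole optimization costs as much as one gradient exchange up to logarithmic factors, and we show that this is optimal on a ring. The result extends to time-varying graphs with a uniform spectral gap, at the price of the inverse gap.

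## KEYWORDS

Distributed optimization; communication compression; non-strongly convex objective; entropic barrier

## 1 Introduction

When training data are spread over a network, exchanging model-sized vectors is often the dominant cost. Compression shortens each message but usually increases the number of messages. What matters in the end is the total number of bits.

We consider $n$ nodes solving

$$\min_{x\in\mathcal X}\Big[P(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x)\Big],\tag{1}$$

where the domain $\mathcal X\subset\mathbb R^d$ and the regularizer $\psi$ are known to all nodes. Only node $i$ knows its loss, which has the form

$$f_i(x)=g_i(A_ix),\qquad A_i\in\mathbb R^{m_i\times d},\qquad m=\sum_{i=1}^n m_i.\tag{2}$$

For a linear predictor, $m_i$ can be taken to be the number of local samples or the rank of the local data. If $m<d$, the average loss is constant along a subspace, so it cannot be strongly convex.

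Motivated by Lasso and logistic regression, Li and Xu [1] asked how much compression non-strongly convex problems tolerate. They proved an $O(1/\sqrt{nT})$ rate for CHOCO-SGD [2] when the compression fidelity exceeds a threshold close to one. They observed divergence at low fidelity and on time-varying graphs, and left arbitrary fidelity for future work.

We address the underlying question of how many bits these problems require. Our algorithm designs its own messages and is not a variant of CHOCO-SGD. The contributions are as follows.

- For bounded convex losses of the form (2) and **every** bounded convex regularizer, we solve (1) to accuracy $\varepsilon$ with $\tilde O(d+m^{3/2}\sqrt d)$ bits per link. The accuracy enters only through logarithms. We assume shared randomness and do not charge for local computation.
- Each iteration sums a single number of logarithmic length. Nodes keep no estimates of their neighbors, so the algorithm also works on time-varying graphs with a uniform spectral gap.
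- We show that Lasso and $\ell_1$-regularized logistic regression need $\Omega(d)$ bits across a balanced cut. On a ring with an even number of nodes and $m\le d^{1/3}$, the complexity is therefore $\tilde\Theta(d)$ bits per link.

For a general regularizer, the best earlier bound we know with polylogarithmic dependence on $1/\varepsilon$ is $\tilde O(md)$. Ours is smaller by a factor $\min\{m,\sqrt{d/m}\}$, up to logarithms.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|a\|_S=(a^{\rm T}Sa)^{1/2}$. Euclidean balls are denoted $\mathbb B(a,r)$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. The optimal value is $P^*$. The letters $C,c$ denote universal constants that may change between lines. The notation $\tilde O$ hides powers of logarithms of the parameters.

## 2 Related Work

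**Compressed gradient methods.** CHOCO-SGD [1,2] compresses the difference between a parameter and its public estimate. CORE [3] sends random projections of gradients, with a cost governed by the Hessian spectrum. Acharya et al. [4] obtain communication sublinear in $d$ for identically distributed samples under norm constraints. Bellet et al. [5] distribute the Frank–Wolfe method when the features are partitioned. Without strong convexity, all these costs are polynomial in $1/\varepsilon$.

**Communication complexity at high accuracy.** Tsitsiklis and Luo [6] gave an $\tilde O(d^2)$-bit protocol for two general convex functions. Regression and linear programming were studied in [7,8], mainly with many more samples than variables. For the ridge penalty, iterated random projections exploit low rank [9], but this relies on the Euclidean form of the penalty. Table 1 compares the bounds.

**Table 1:** Communication per link on a fixed graph, up to logarithms. Here $L$ is a smoothness constant and $R$ is the initial distance to a solution.

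| Method | Losses | Regularizer | Bits |
|---|---|---|---|
| Accelerated proximal gradient | smooth | any | $d+dR\sqrt{L/\varepsilon}$ |
| Cutting planes [6] | convex | any | $d^2$ |
| Sending all $A_i$, then cutting planes | form (2) | any | $md$ |
| This work | form (2) | any | $d+m^{3/2}\sqrt d$ |

**Interior point methods.** The closest techniques are the stochastic and sketched central path methods [10–12], which were designed to reduce running time. They control the error separately in each coordinate or small block. A general convex body has no such structure. We instead control the few moments that the constraints can see, using Klartag's Poincaré inequality [13].

Several other ingredients are borrowed. The outer loop is a method of centers in the style of Renegar [14], with the entropic barrier [15,16]. Estimating a vector from one random direction in the barrier metric comes from bandit optimization [17]. The analysis of random tilts is inspired by stochastic localization [18]. Learning a preconditioner by rank-one corrections follows [19,20].

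## 3 Scalar Tilting Algorithm

**Assumption 3.1.** The set $\mathcal X$ is compact and convex with nonempty interior. The functions $\psi,f_1,\dots,f_n:\mathcal X\to[0,M]$ are convex and continuous, and (2) holds with $m_i\ge1$ and $m\le d$. All nodes know $\mathcal X,\psi,M$ and the sizes $m_i$.

**Assumption 3.2.** The nodes share their randomness and can perform arbitrary exact local computations.

**Example 3.1.** For Lasso, $\psi=\beta\|x\|_1$, and $\mathcal X$ can be the $\ell_1$ ball of radius $P(0)/\beta$, which contains every unconstrained minimizer. Logistic and hinge losses are allowed. So are overlapping group penalties, total variation, the nuclear norm and semidefinite constraints.

For accuracy $0<\varepsilon\le M$ and failure probability $0<\delta<1$, put

$$\Lambda=C_1\ln\frac{3dM}{\varepsilon\delta}.$$

We fix universal constants in this order: $\rho>0$ sufficiently small, then $C_0$, $C_1$ and $C_2$ sufficiently large. Counts are rounded up to integers.

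In one **iteration**, each node supplies one number and all nodes learn the sum. The numbers are first truncated to magnitude $e^{C_2\Lambda}$ and rounded to multiples of $e^{-C_2\Lambda}$, so they have $O(\Lambda)$ bits.

We rescale so that $M=1$. By John's theorem, a common affine change of variables gives $\mathbb B(0,1)\subseteq\mathcal X\subseteq\mathbb B(0,d)$. Each node then changes $g_i$ and $A_i$ so that $A_i$ has orthonormal rows.

### 3.1 The Lifted Problem

Suppose the nodes hold a point $\hat x\in\mathcal X$ and seek an improvement of order $\Delta\in(0,1]$. Put $\eta=\Delta/10^4$ and $x^0=(1-\eta)\hat x$. Let $N=2(d+1+m+n)$ and $k=m+1$. Define

$$K_0=\{(x,t_0):x\in\mathcal X,\ \psi(x)\le t_0\le2\},\qquad K_i=\{(A_ix,t_i):x\in\mathcal X,\ f_i(x)\le t_i\le2\},$$

$$K=K_0\times K_1\times\cdots\times K_n\times[0,8]^{N/2}\subset\mathbb R^N.$$

Write $v=\big((x,t_0),(p_i,t_i)_{i=1}^n,s\big)$, and let $\bar s(v)$ be the mean of the slack vector $s$. Define a matrix $A\in\mathbb R^{k\times N}$ and a starting point by

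$$Av=\Big((A_ix-p_i)_{i=1}^n,\ \ t_0+\frac1n\sum_{i=1}^n t_i+\bar s(v)\Big),$$

$$v^0=\big((x^0,\psi(x^0)+\eta),\ (A_ix^0,f_i(x^0)+\eta)_{i=1}^n,\ \eta\mathbf 1\big).$$

Let $\mathcal E=\{v:A(v-v^0)=0\}$. Every $v\in K\cap\mathcal E$ satisfies

$$P(x)\le P(x^0)+3\eta-\bar s(v),\tag{3}$$

so our goal is a point of $K\cap\mathcal E$ with large slack.

The columns belonging to $t_0$ and the $p_i$ show that $AA^{\rm T}\succeq I$. Also $\|A\|=O(\sqrt k)$, and $K$ has diameter $R_0=O(N^2)$. Since $\mathbb B(x^0,\eta)\subseteq\mathcal X$, convexity gives $\psi(x^0+a)\le\psi(x^0)+\|a\|/\eta$ for $\|a\|\le\eta$, and likewise for each $f_i$. Hence

$$\mathbb B(v^0,r_0)\subseteq K,\qquad r_0=\eta^2/2.\tag{4}$$

The state of the algorithm is a vector $\theta\in\mathbb R^N$. Let $\pi_\theta$ be the distribution on $K$ with density $e^{\langle\theta,a\rangle-\Phi(\theta)}$, where $\Phi(\theta)=\ln\int_Ke^{\langle\theta,a\rangle}da$. Denote its mean by $v(\theta)$ and its covariance by $\Sigma(\theta)$, and put $H(\theta)=A\Sigma(\theta)A^{\rm T}$. The convex conjugate $h=\Phi^*$ is the *entropic barrier* of $K$. It satisfies $\nabla h(v(\theta))=\theta$ and $\nabla^2h(v(\theta))=\Sigma(\theta)^{-1}$.

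Call a vector in $\mathbb R^N$ *distributed* if node $i$ knows its block $i$, and all nodes know its block $0$ and its slack block. Since $K$ is a product, $h$ is a sum over blocks and $\Sigma$ is block diagonal. Thus $\theta$ and $v(\theta)$ can be kept distributed, and powers of $\Sigma$ can be applied without communication.

For a commonly known $y\in\mathbb R^k$ and distributed $a,a'$, both $y^{\rm T}Aa$ and $\langle a,a'\rangle$ are sums of local terms. Each costs one iteration.

### 3.2 The Preconditioner

The nodes maintain a common positive definite matrix $Q\approx H^{-1}$. To **refresh** it, they draw a standard Gaussian matrix $\Gamma\in\mathbb R^{N\times q}$ with $q=C_0(k+\Lambda)$. This implicitly defines

$$G=A\Sigma^{1/2}\Gamma,\qquad\tilde H=GG^{\rm T}/q.$$

A product of $\tilde H$ with a vector costs $q+k$ iterations. At the first refresh only, the nodes compute all of $G$ and set $Q=\tilde H^{-1}$.

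Every refresh then runs the following **test** on $E=Q^{1/2}\tilde HQ^{1/2}-I$.

1. Draw a uniform unit vector $a$ and perform up to $C_0\Lambda$ power steps $a\leftarrow Ea/\|Ea\|$. Interrupt them as soon as $\|Ea\|\ge0.04$. If this never happens, or a product vanishes, the refresh ends.
2. Otherwise put $a'=Ea/\|Ea\|$. Among the normalizations of the nonzero vectors $a\pm a'$, choose the vector $b$ with the larger $|b^{\rm T}Eb|$. Set
$$Q\leftarrow Q^{1/2}\big(I-0.01\operatorname{sign}(b^{\rm T}Eb)\,bb^{\rm T}\big)Q^{1/2},\tag{5}$$
and start a new test.

### 3.3 The Search and the Outer Loop

Set

$$\gamma=\frac\rho{\sqrt N},\qquad B=C_0(\sqrt N+k^{3/2})\Lambda,\qquad r=\frac{\sqrt N}B,\qquad J=C_0\sqrt N\Lambda.$$

**Algorithm 1: Search$(x^0,\Delta)$**

1. Set $\theta=\nabla h(v^0)$.
2. Repeat for $J$ epochs:
   - **(a)** Put $v=v(\theta)$ and $\Sigma=\Sigma(\theta)$. Refresh $Q$.
   - **(b)** If $\bar s(v)\ge\Delta/200$, apply $v\leftarrow v-\Sigma A^{\rm T}QA(v-v^0)$ a total of $C_0\Lambda$ times, and return $(1-\eta)$ times the $x$-part of $v$.
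   - **(c)** Compute $y=QA(\gamma\Sigma\theta-v+v^0)$. Define $w=A^{\rm T}y-\gamma\theta$. This vector stays fixed during the epoch and is never transmitted.
   - **(d)** Repeat $B$ times: draw a uniform unit vector $u$, compute $\xi=\sqrt N\langle w,\Sigma(\theta)^{1/2}u\rangle$ in one iteration, draw a common sign $\sigma$ with mean $\operatorname{clip}(\xi)$, and set $\theta\leftarrow\theta+\sigma r\,\Sigma(\theta)^{-1/2}u$.
3. Return $x^0$.

The search also returns $x^0$ if an operation is undefined, or if it exhausts a budget of

$$T_0=O(N\Lambda^2+k^{3/2}\sqrt N\Lambda^4)$$

iterations, with a sufficiently large constant depending on $C_0$.

**Algorithm 2: Scalar Tilting**

1. Set $\hat x=0$, $U=2$ and $L=0$.
2. While $U-L>\varepsilon$:
   - Put $\Delta=(U-L)/2$, form $\eta$ and $x^0$, and run Search$(x^0,\Delta)$.
   - Evaluate $P$ to within $\eta$ at $x^0$, and at the returned point if it lies in $\mathcal X$.
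   - If a computed value is at most $U-11\eta$, let $\hat x$ be that point and set $U\leftarrow U-10\eta$. Otherwise set $L\leftarrow U-\Delta$.
3. Return $\hat x$.

Here $w$ is a damped Newton step toward the minimizer of $h$ on $\mathcal E$. Transmitting it would take $N$ iterations, and line (d) uses only $B$. The noise introduced can be far longer than $w$. The analysis shows that the constraints hardly see this noise, and that progress toward the center pays for it.

## 4 Convergence Analysis for Non-Strongly Convex Objectives

**Assumption 4.1.** One of the following holds.

(i) The graph is fixed, undirected and connected, with a known spanning tree.

(ii) The graph of round $t$ carries a nonnegative doubly stochastic matrix $W(t)$ with $\|W(t)-\frac1n\mathbf 1\mathbf 1^{\rm T}\|\le\lambda$, for a known $\lambda<1$. Each node knows its own current weights.

**Lemma 4.1.** In case (i), an iteration costs $O(\Lambda)$ bits per link. In case (ii), it costs $O(\Lambda/(1-\lambda))$ rounds with messages of $O(\Lambda+\ln\frac1{1-\lambda})$ bits.

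The proof is in Appendix A.

**Theorem 4.1.** Under Assumptions 3.1, 3.2 and 4.1, Algorithm 2 ends after

$$T=O\big(d\Lambda^3+m^{3/2}\sqrt d\,\Lambda^5\big)$$

iterations. With probability at least $1-\delta$, all nodes then hold the same $\hat x\in\mathcal X$ with $P(\hat x)\le P^*+\varepsilon$. Each link carries

$$\tilde O\big(d+m^{3/2}\sqrt d\big)\ \text{ bits in case (i)},\qquad\tilde O\Big(\frac{d+m^{3/2}\sqrt d}{1-\lambda}\Big)\ \text{ bits in case (ii)}.$$

The data matrices have $md$ entries, and the solution generally depends on all of them. For $m\le d^{1/3}$, each link of a fixed graph nevertheless carries only the equivalent of polylogarithmically many model vectors. The rest of this section proves the theorem.

### 4.1 Known Facts

**(F1) The barrier.** The function $h$ is an $N$-self-concordant barrier for $K$ [15,16]. We use the following standard consequences [21]. If $v=v(\theta)$ and $\Sigma=\Sigma(\theta)$, then:

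- $\|\theta\|_\Sigma\le\sqrt N$, and $\langle\theta,a-v\rangle\le N$ for all $a\in K$.
- $v+a\in K$ whenever $\|a\|_{\Sigma^{-1}}\le1$.
- $h(v+a)\le h(v)+\langle\theta,a\rangle+\|a\|_{\Sigma^{-1}}^2$ whenever $\|a\|_{\Sigma^{-1}}\le1/2$.

Moreover, $-h(v)$ is the largest differential entropy of a random vector $X\in K$ with mean $v$. Replacing $X$ by $(X+a)/2$ gives

$$h\big((v+a)/2\big)\le h(v)+N\ln2\qquad(a\in K).\tag{6}$$

**(F2) Log-concave distributions.** Let $X\in\mathbb R^N$, $N\ge2$, be log-concave with mean zero and identity covariance. Borell's lemma [22] gives $\mathbb Ee^{c|\langle a,X\rangle|}\le2$ for unit vectors $a$. Klartag's theorem [13] gives, for locally Lipschitz $\varphi$,

$$\operatorname{Var}\varphi(X)\le C\ln N\cdot\mathbb E\|\nabla\varphi(X)\|^2.\tag{7}$$

**(F3) Concentration** [23]. Call $\zeta$ *$\kappa$-sub-Gaussian* if $\mathbb Ee^{t\zeta}\le e^{t^2\kappa^2/2}$ for all $t$. A centered $1$-Lipschitz function of a uniform unit vector in $\mathbb R^N$ is $C/\sqrt N$-sub-Gaussian. By Gaussian covariance estimation, with probability at least $1-2e^{-\Lambda}$,

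$$0.995H\preceq\tilde H\preceq1.005H.\tag{8}$$

### 4.2 One Random Tilt

A tilt of length $r$ can have a second-order effect of size $r^2$. The next lemma gains almost a factor $\sqrt N$ when the direction is random.

**Lemma 4.2.** Let $X$ be as in (F2), let $\operatorname{Var}\varphi(X)\le1$, and put $g=\operatorname{Cov}(\varphi(X),X)$. Define

$$\mathcal T(a)=\frac{\mathbb E[\varphi(X)e^{\langle a,X\rangle}]}{\mathbb Ee^{\langle a,X\rangle}}-\mathbb E\varphi(X).$$

Let $0<r\le c$, and let $u$ be a random unit vector with density at most $2$ relative to the uniform distribution. Then $\mathcal T(ru)-\mathbb E\mathcal T(ru)$ is $Cr/\sqrt N$-sub-Gaussian, and

$$\mathbb E\big|\mathcal T(ru)-r\langle g,u\rangle\big|\le Cr^2\sqrt{\frac{\ln N}N}.\tag{9}$$

**Proof.** Assume $\mathbb E\varphi(X)=0$ and write $\mathcal T=F/Z$, with $F$ the numerator and $Z$ the denominator. By Cauchy–Schwarz and (F2), the values, gradients and Hessians of $F$ and $Z$ have norm at most $C$ on a ball of radius $c$. We have $F(0)=0$, $\nabla F(0)=g$, $\|g\|\le1$ and $1\le Z(a)\le1+C\|a\|^2$.

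Thus $\mathcal T$ is $C$-Lipschitz on this ball. The sub-Gaussian claim follows from (F3), since a density bounded by $2$ at most doubles tail probabilities. For (9), we may take $u$ uniform at the cost of a factor $2$.

Put $F_1(a)=F(a)-\langle g,a\rangle$. The map $u\mapsto F_1(ru)$ is $Cr^2$-Lipschitz, so its mean absolute deviation is at most $Cr^2/\sqrt N$. Its mean is

$$\mathbb E_uF_1(ru)=\mathbb E\big[\varphi(X)\,j(\|X\|)\big],\qquad j(t)=\mathbb E_ue^{rtu_1}.$$

The function $x\mapsto j(\|x\|)=\mathbb E_ue^{r\langle u,x\rangle}$ has Laplacian $r^2j(\|x\|)$. Hence $(t^{N-1}j')'=r^2t^{N-1}j$. Since $j$ is increasing, integration gives $0\le j'(t)\le r^2t\,j(t)/N$.

By (F2), $\mathbb E\|X\|^4\le CN^2$. By Jensen's inequality, $\mathbb Ej(\|X\|)^4\le\mathbb E_uZ(4ru)\le C$. Therefore (7) yields

$$|\mathbb E_uF_1(ru)|^2\le\operatorname{Var}j(\|X\|)\le\frac{Cr^4\ln N}{N^2}\,\mathbb E\big[\|X\|^2j(\|X\|)^2\big]\le\frac{Cr^4\ln N}N.$$

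Finally, $|\mathcal T(ru)-r\langle g,u\rangle|\le|F_1(ru)|+Cr^3|\langle g,u\rangle|$ and $\mathbb E|\langle g,u\rangle|\le N^{-1/2}$. This proves (9). ∎

### 4.3 One Epoch

We measure the quality of the preconditioner by

$$\Psi(Q,H)=\operatorname{tr}(QH)-\ln\det(QH)-k\ \ge0.$$

**Lemma 4.3.** Suppose that line (d) begins with

$$\|A(v-v^0)\|_{H^{-1}}\le\rho,\qquad\|H^{1/2}QH^{1/2}-I\|\le\tfrac1{10},\qquad\|A(v+\Sigma w-v^0)\|_{H^{-1}}\le\tfrac\rho4,\tag{10}$$

and that each $\xi$ is computed exactly. Let $\theta_0,\dots,\theta_B$ be the states, with means $v_t$, and let $H'=H(\theta_B)$. Then $\|y\|_H\le3\rho$, and there is a stopping time $\tau\le B$ such that, for $t<\tau$,

$$\mathbb E[\theta_{t+1}-\theta_t\mid\text{past}]=\frac{\alpha_tw}B,\quad\alpha_t\in[\tfrac12,1],\qquad\langle w,v_t-v\rangle\le32\rho^2.\tag{11}$$

With probability $1-O(e^{-\Lambda})$,

$$\tau=B,\qquad\|A(v_B-v^0)\|_{H'^{-1}}\le\rho,\qquad\Psi(Q,H')\le\Psi(Q,H)+C\sqrt k\,\Lambda.\tag{12}$$

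**Proof.** We have $Hy=A(v+\Sigma w-v^0)-A(v-v^0)+\gamma A\Sigma\theta_0$, and $\|A\Sigma\theta_0\|_{H^{-1}}\le\|\theta_0\|_\Sigma\le\sqrt N$. Hence $\|y\|_H\le3\rho$ and $\|w\|_\Sigma\le4\rho$.

Choose a matrix $V$ with at most $k+1$ rows such that $V\Sigma V^{\rm T}=I$, its first $k$ rows are $H^{-1/2}A$, and $w=V^{\rm T}\bar w$ for some $\bar w$. Then $\|\bar w\|\le4\rho$. Put $Y=V(X-v)$, and let $\mu_t$ and $S_t$ be the expectations of $Y$ and $YY^{\rm T}$ under $X\sim\pi_{\theta_t}$. Initially $\mu_0=0$ and $S_0=I$.

Let $\tau$ be the first $t$ with $\|S_t-I\|>1/2$ or $\|\mu_t\|>8\rho$, or $B$ if there is none.

*The mean step.* Fix $t<\tau$ and put $\tilde w=\Sigma(\theta_t)^{1/2}w$. Then $\|\tilde w\|^2\le\bar w^{\rm T}S_t\bar w\le25\rho^2$. The signed direction $u'=\sigma u$ has density $1+\operatorname{clip}(\sqrt N\langle\tilde w,u'\rangle)\le2$.

By rotational symmetry, $\mathbb Eu'=\alpha_t\tilde w/\sqrt N$ for a scalar $\alpha_t$. For uniform $u$ we have $\mathbb E\xi^2=\|\tilde w\|^2$ and $\mathbb E\xi^4\le3\|\tilde w\|^4$. The inequalities $\xi^2-\xi^4\le\xi\operatorname{clip}(\xi)\le\xi^2$ therefore give $1-75\rho^2\le\alpha_t\le1$. Together with $\langle w,v_t-v\rangle=\langle\bar w,\mu_t\rangle$, this proves (11).

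*Drift of the moments.* Let $\varphi$ have standard deviation at most $\kappa$ under $\pi_{\theta_t}$, and write $\pi_{\theta_t}\varphi$ for its expectation. Apply Lemma 4.2 to $\Sigma(\theta_t)^{-1/2}(X-v_t)$, noting that $r\le1/C_0$. Since $r^2\sqrt{\ln N/N}\le1/(C_0B)$, we obtain

$$\Big|\mathbb E[\pi_{\theta_{t+1}}\varphi-\pi_{\theta_t}\varphi\mid\text{past}]-\frac{\alpha_t}B\operatorname{Cov}_{\theta_t}\big(\varphi,\langle w,X\rangle\big)\Big|\le\frac{\kappa\rho^2}B.\tag{13}$$

In particular, the conditional mean increment has magnitude at most $6\rho\kappa/B$. The centered increment is $C\kappa/B$-sub-Gaussian.

We use three kinds of test functions, where $a$ is a unit vector and $\Xi$ is symmetric:

- For $\langle a,Y\rangle$, we can take $\kappa^2=3/2$.
- For $\langle a,Y\rangle^2$, Borell's lemma gives $\kappa=C$.
- For $Y^{\rm T}\Xi Y$,inequality (7) and $V\Sigma(\theta_t)V^{\rm T}\preceq S_t\preceq\frac32I$ give $\kappa=C\sqrt{\ln N}\,\|\Xi\|_F$.

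For $t\le\tau$, split $S_t-I=S_t^{\rm dr}+S_t^{\rm mg}$ and $\mu_t=\mu_t^{\rm dr}+\mu_t^{\rm mg}$ into accumulated conditional means and martingales. The drift bounds hold for all $a$ and $\Xi$ simultaneously, so

$$\|\mu^{\rm dr}_t\|\le7.5\rho,\qquad\|S^{\rm dr}_t\|\le C\rho,\qquad\|S^{\rm dr}_t\|_F\le C\sqrt{\ln N}.\tag{14}$$

*Fluctuations.* For a fixed unit vector $a$ and $\ell\ge1$, the maximal inequality for sub-Gaussian martingales gives

$$\max_{t\le\tau}\big(|a^{\rm T}S_t^{\rm mg}a|+|\langle a,\mu_t^{\rm mg}\rangle|\big)\le C\sqrt{\ell/B}$$

with probability at least $1-4e^{-\ell}$. Apply this with $\ell=\Lambda+3(k+1)$ on a $1/4$-net of size at most $9^{k+1}$. Also apply it with $\ell=2\Lambda$ to the eigenvectors of $\Xi_0=H^{1/2}QH^{1/2}-I$, padded with zeros if necessary. With probability $1-O(e^{-\Lambda})$, for all $t\le\tau$,

$$\|S_t^{\rm mg}\|+\|\mu_t^{\rm mg}\|\le C\sqrt{\frac{k+\Lambda}B}\le\rho^2,\qquad|\operatorname{tr}(\Xi_0S_t^{\rm mg})|\le Ck\sqrt{\frac\Lambda B}\le C\sqrt k.\tag{15}$$

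On this event, (14) shows that neither stopping condition is met, so $\tau=B$.

*Feasibility.* We have $\operatorname{Cov}_{\theta_t}(Y,\langle w,X\rangle)=(S_t-\mu_t\mu_t^{\rm T})\bar w$, which is within $C\rho^2$ of $\bar w$. Summing (13) and using (15) gives $\|\mu_B-\bar w\|\le C\rho^2$. The first $k$ coordinates of this inequality read

$$\|A(v_B-v-\Sigma w)\|_{H^{-1}}\le C\rho^2.$$

The matrix $\Omega=H^{-1/2}H'H^{-1/2}-I$ is the leading block of $S_B-I-\mu_B\mu_B^{\rm T}$, so $\|\Omega\|\le1/2$. By (10),

$$\|A(v_B-v^0)\|_{H'^{-1}}\le\sqrt2\,(\rho/4+C\rho^2)\le\rho.$$

*The preconditioner.* Since $z-\ln(1+z)\le z^2$ for $|z|\le1/2$,

$$\Psi(Q,H')-\Psi(Q,H)=\operatorname{tr}(\Xi_0\Omega)+\operatorname{tr}\Omega-\ln\det(I+\Omega)\le\operatorname{tr}(\Xi_0\Omega)+\|\Omega\|_F^2.$$

By (14), (15) and $\|\Xi_0\|_F\le\sqrt k$, the first term is at most $C\sqrt{k\ln N}$. The second is at most $C\ln N+Ck(k+\Lambda)/B$. Both are at most $C\sqrt k\Lambda$. ∎

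### 4.4 Points with Small Slack Are Far from the Center

Let $h^*$ be the minimum of $h$ on $\mathcal E\cap\operatorname{int}K$.

**Lemma 4.4.** Suppose $P(x^0)\ge P^*+\Delta/2$. Then every $v\in\mathcal E\cap\operatorname{int}K$ with $\bar s(v)\le\Delta/100$ satisfies $h(v)\ge h^*+N$.

**Proof.** A minimizer of $P$ gives a point $v^*\in K\cap\mathcal E$ whose slack coordinates all equal $s^*=P(x^0)+3\eta-P^*\in[\Delta/2,3]$. Take the midpoint of $v$ and $v^*$, and replace its slack coordinates by their mean $s'\in[\Delta/4,4]$. Call the result $v'$. It lies in $\mathcal E\cap\operatorname{int}K$.

By (6) in dimension $N/2$, the contribution of the non-slack blocks to $h$ increases by at most $\frac N2\ln2$ from $v$ to $v'$.

A nonnegative random variable of mean $s$ has entropy at most $\ln(es)$. So the slack block contributes at least $-\frac N2\ln(e\bar s(v))$ to $h(v)$. The uniform distribution on $[0,2s']$ shows that it contributes at most $-\frac N2\ln(\Delta/2)$ to $h(v')$. Hence

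$$h(v)-h^*\ge h(v)-h(v')\ge\frac N2\ln\frac\Delta{4e\,\bar s(v)}\ge\frac N2\ln\frac{25}e\ge N.\qquad∎$$

### 4.5 Proof of Theorem 4.1

Consider first one search with $\Delta\ge\varepsilon/2$ and $P(x^0)\ge P^*+\Delta/2$. We show that, with probability $1-O(T_0e^{-\Lambda})$, it returns a point $x\in\mathcal X$ with

$$P(x)\le P(x^0)-20\eta.\tag{16}$$

**Step 1: The potential.** Let $z$ be the midpoint of $v^0$ and the minimizer of $h$ on $\mathcal E$. By convexity, (4) and (6),

$$z\in\mathcal E,\qquad\mathbb B(z,r_0/2)\subseteq K,\qquad h(z)\le\min\{h(v^0),\,h^*+N\ln2\}.$$

Define

$$D(\theta)=h(z)+\Phi(\theta)-\langle\theta,z\rangle=h(z)-h(v(\theta))+\langle\theta,v(\theta)-z\rangle\ \ge0.$$

Initially, (F1) and (4) give $\|\theta\|\le N/r_0$. Thus $D\le NR_0/r_0\le e^\Lambda$ at the start.

We analyze an *ideal run*, in which $\xi$ is computed exactly and there is no iteration budget. All other sums are rounded as in the algorithm. We halt this run at the first of the following failures:

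1. An epoch starts with $D>e^{2\Lambda}$.
2. A sketch violates (8), or $\|\Gamma\|>e^\Lambda$.
3. A test starts from a vector whose component along a fixed eigenvector of $E$ of largest absolute eigenvalue is smaller than $e^{-2\Lambda}$ in magnitude.
4. Conclusion (12) fails, in which case we halt at time $\tau$.

Each occurrence of types 2–4 has conditional probability $O(e^{-\Lambda})$. Steps 2 and 3 show, by a joint induction, that before any failure (10) holds whenever line (d) begins, and $\Psi\le k+CJ\sqrt k\Lambda$ throughout.

**Step 2: Finite precision.** For $a\in K$, conjugacy and (6) give $\Phi(\theta)\ge\langle\theta,(z+a)/2\rangle-h(z)-N$. Hence $\langle\theta,a-z\rangle\le2(D+N)$, and so

$$\|\theta\|\le4(D+N)/r_0.$$

Next let $b$ be a unit vector, let $t=1/(2N+R_0\|\theta\|)$, and let $X\sim\pi_\theta$. The random vectors

$$X_\pm=(1-t)X+t(v^0\pm r_0b)$$

lie in $K$. Their densities are at most $(1-t)^{-N}e^{tR_0\|\theta\|}\le3$ times that of $\pi_\theta$. They differ by $2tr_0b$, so one of them satisfies $\mathbb E\langle b,X_\pm-v(\theta)\rangle^2\ge t^2r_0^2$. Therefore

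$$\tfrac13t^2r_0^2\,I\preceq\Sigma(\theta)\preceq R_0^2\,I.$$

We also have $AA^{\rm T}\succeq I$ and $\operatorname{tr}(QH)\le2\Psi+2k$. Before a failure, the norms of $\theta$, $\Sigma^{\pm1}$, $H^{\pm1}$ and $Q$ in lines (a)–(c) are thus at most $e^{C\Lambda}$, with $C$ independent of $C_2$.

For large $C_2$, no local term is truncated in these lines. Each matrix product there, and the initial inverse, has error at most $e^{-3\Lambda}$ in every norm that we use. No term is truncated in line (d) either, because $w$ is fixed and $\Sigma(\theta)\preceq R_0^2I$ always holds.

**Step 3: Refreshes and cost.** Suppose $\|E\|>0.08$. While a test is uninterrupted, each power step multiplies the leading component of $a$ by at least $3/2$, including rounding errors. This cannot continue for $C_0\Lambda$ steps. A refresh therefore ends with $\|E\|\le0.08$, which together with (8) gives the second condition of (10).

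If a test is interrupted, use the identities

$$4a'^{\rm T}Ea=(a+a')^{\rm T}E(a+a')-(a-a')^{\rm T}E(a-a'),\qquad\|a+a'\|^2+\|a-a'\|^2=4.$$

They show that the chosen $b$ has $|b^{\rm T}Eb|\ge0.03$, again including rounding. By (8), the number $\nu=b^{\rm T}Q^{1/2}HQ^{1/2}b-1$ has the same sign as $b^{\rm T}Eb$, and $|\nu|\ge0.02$. With $\chi=-0.01\operatorname{sign}\nu$, update (5) changes $\Psi$ by

$$\chi(1+\nu)-\ln(1+\chi)\le\chi\nu+\chi^2\le-10^{-4}.\tag{17}$$

The first condition of (10) holds initially because $v=v^0$, and afterwards by (12). For the third, put $b_0=A(\gamma\Sigma\theta-v+v^0)$, so that $\|b_0\|_{H^{-1}}\le2\rho$. Then

$$\|A(v+\Sigma w-v^0)\|_{H^{-1}}=\|Hy-b_0\|_{H^{-1}}\le\rho/5+e^{-3\Lambda}\le\rho/4.$$

Initially $\Psi\le k$, so (12) and (17) complete the induction. They also bound the total number of updates by $O(k+J\sqrt k\Lambda)$.

Each test costs $O(\Lambda(k+\Lambda))$ iterations, so all refreshes cost $O(k^{3/2}\sqrt N\Lambda^4)$. Lines (c) and (d) cost $J(k+B)$ in total. Line (b) costs $O(N\Lambda)$, since a product with $A^{\rm T}$ takes $N$ iterations. A run without failure therefore stays within the budget $T_0$.

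**Step 4: Progress.** At the start of an epoch, let

$$v^\sharp=v-\Sigma A^{\rm T}H^{-1}A(v-v^0).$$

Then $v^\sharp\in\mathcal E$ and $\|v^\sharp-v\|_{\Sigma^{-1}}\le\rho$. By (F1), $v^\sharp\in\operatorname{int}K$ and $v\pm(v^\sharp-v)/\rho\in K$. Since $\bar s\ge0$ on $K$,

$$|\bar s(v^\sharp)-\bar s(v)|\le\rho\,\bar s(v).\tag{18}$$

If the search does not return in this epoch, then $\bar s(v^\sharp)\le\Delta/100$. Lemma 4.4 and (F1) give

$$h(v)\ge h(v^\sharp)-\rho\sqrt N-\rho^2\ge h(z)+N/4.$$

Let $D_0$ be the potential at the start of the epoch. For $t<\tau$, Lemma 4.3 yields

$$\begin{aligned}\langle w,v_t-z\rangle&=\langle y,A(v-v^0)\rangle-\gamma\big(D_0+h(v)-h(z)\big)+\langle w,v_t-v\rangle\\&\le35\rho^2-\gamma(D_0+N/4)\le-\gamma(D_0+N/8).\end{aligned}$$

The bound on $Z$ in the proof of Lemma 4.2 gives $\Phi(\theta_{t+1})\le\Phi(\theta_t)+\langle v_t,\theta_{t+1}-\theta_t\rangle+Cr^2$. Moreover, $Cr^2\le C\sqrt N/(C_0B)\le\gamma N/(32B)$. By (11),

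$$\mathbb E[D(\theta_{t+1})-D(\theta_t)\mid\text{past}]\le-\frac\gamma{2B}\Big(D_0+\frac N{16}\Big).\tag{19}$$

Thus $D$ is a nonnegative supermartingale until the run halts. By the maximal inequality, a failure of type 1 has probability at most $e^{-\Lambda}$.

Since $\mathbb E\tau\ge B/2$, summing (19) gives, conditionally on the start of line (d),

$$\mathbb E\big[D(\theta_\tau)+N/16\big]\le(1-\gamma/4)(D_0+N/16).$$

Let $Z_j$ equal $D+N/16$ at the start of epoch $j$ if line (d) of that epoch is reached, and $0$ otherwise. Then $\mathbb EZ_{j+1}\le(1-\gamma/4)\mathbb EZ_j$. The probability of reaching line (d) in epoch $J$ is therefore at most

$$(1-\gamma/4)^{J-1}(16e^\Lambda+1)\le e^{-\Lambda}.$$

Hence the ideal run returns in line (b) without failure, except with probability $O(T_0e^{-\Lambda})$. Rounding $\xi$ changes the distribution of each sign by at most $e^{-\Lambda}$. Coupling the signs gives the same conclusion for the actual run.

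**Step 5: The returned point.** On entering line (b), (18) gives $\bar s(v^\sharp)\ge\Delta/400=25\eta$. By (3), the $x$-part $x^\sharp$ of $v^\sharp$ satisfies $P(x^\sharp)\le P(x^0)-22\eta$.

In the $\Sigma^{-1}$-norm, the map $I-\Sigma A^{\rm T}QA$ is nonexpansive. By (10), it contracts by a factor $1/10$ on the range of $\Sigma A^{\rm T}$, which contains $v-v^\sharp$. The iterates in line (b) thus converge geometrically to $v^\sharp$, and rounding errors at worst add up.

The final $x$-part $\tilde x$ consequently satisfies $\|\tilde x-x^\sharp\|\le\eta$. Therefore $(1-\eta)\tilde x=(1-\eta)x^\sharp+\eta a$ for some $a\in\mathbb B(0,1)\subseteq\mathcal X$. Convexity and $0\le P\le2$ prove (16).

**Step 6: The outer loop.** We claim that $L\le P^*$ and $P(\hat x)\le U$ are preserved. The acceptance test always preserves the second inequality. The first can only be lost if $P^*<U-\Delta$ and no point is accepted.

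Assume $P^*<U-\Delta$. If $P(x^0)\le U-\Delta/2$, then $x^0$ passes the test. Otherwise $P(x^0)\ge P^*+\Delta/2$, so (16) applies. Since $P(x^0)\le U+2\eta$, the returned point has value at most $U-18\eta$ and passes the test.

Each pass multiplies $U-L$ by at most $1-1/2000$, so there are $O(\Lambda)$ searches. Their total failure probability is $O(\Lambda T_0e^{-\Lambda})\le\delta$ for large $C_1$. At termination, $P(\hat x)-P^*\le U-L\le\varepsilon$.

Finally, $N=O(d)$ and $k=O(m)$, so the $O(\Lambda T_0)$ iterations are within the stated bound. Lemma 4.1 converts iterations into bits. ∎

## 5 A Matching Lower Bound in High Dimension

The term $d$ is necessary even for the two motivating problems, with one sample per node and constant accuracy. The argument is a standard reduction from set disjointness.

**Theorem 5.1.** Let $n$ be even and split the nodes into two equal groups. Let $\mathcal X$ be the unit $\ell_1$ ball, $\psi=\beta\|x\|_1$, and $f_i(x)=\ell(\langle a_i,x\rangle)$ with $a_i\in\{0,1\}^d$. Take either

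$$\ell(t)=\tfrac12(t-1)^2,\ \ \beta=\tfrac12,\qquad\text{or}\qquad\ell(t)=\ln(1+e^{-t}),\ \ \beta=\tfrac14.$$

Suppose a protocol with shared randomness lets a designated node output a $1/16$-optimal point with probability at least $2/3$ on every such instance. Then it sends $\Omega(d)$ bits between the groups in the worst case.

**Proof.** Deciding whether two subsets of $\{1,\dots,d\}$ are disjoint or share exactly one element requires $\Omega(d)$ bits of randomized communication [24]. Give the indicator vector $a$ of the first set to one group and the indicator vector $b$ of the second set to the other.

Both losses satisfy $\ell'(0)=-2\beta$ and $\ell''\le4\beta^2$. Suppose the sets share the element $j$, and let $e_j$ be the corresponding basis vector. Then $P(e_j/(4\beta))\le\ell(0)-1/8$. For every $x$, convexity gives

$$P(x)\ge\ell(0)-\beta\langle a+b,x\rangle+\beta\|x\|_1\ge\ell(0)-\beta|x_j|.$$

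Hence every $1/16$-optimal point has $|x_j|\ge1/8$. A point of $\mathcal X$ has at most eight such coordinates. The groups can check them with $O(\ln d)$ further bits and thereby decide disjointness. ∎

These instances satisfy Assumption 3.1 with $M=2$ and any $n\le m\le d$, after padding the $A_i$ with zero rows. Two halves of a ring are joined by at most two links. So Theorem 4.1 is optimal there, up to logarithmic factors, whenever $m\le d^{1/3}$ and $\varepsilon\le M/32$.

## 6 Conclusion and Future Work

Having fewer samples than features destroys strong convexity, but it also makes a problem cheap to solve over a network. With shared randomness and unrestricted local computation, bounded convex problems of total rank $m\le d$ need only $\tilde O(d+m^{3/2}\sqrt d)$ bits per link on a fixed graph, whatever the common regularizer. The cost is nearly linear in $d$ for $m\le d^{1/3}$.

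This is a result about communication, and we make no claim of practical efficiency. The algorithm uses whole local objectives, computes moments of distributions on convex bodies, and runs its iterations sequentially. Reducing the local work and the number of rounds is a natural next step. We also do not know the optimal cost for $m>d^{1/3}$, and in particular whether $\tilde O(d+m^2)$ bits suffice for every regularizer.

## Appendix A. Proof of Lemma 4.1

After scaling, node $i$ holds an integer $a_i$ with $|a_i|\le e^{O(\Lambda)}$. In case (i), partial sums travel up the spanning tree and the total travels back down. Each tree link carries two numbers of $O(\Lambda)$ bits.

In case (ii), node $i$ starts from $na_i$ and performs $R$ rounds of weighted averaging. Before each round, it rounds its state to the nearest multiple of $1/(4R)$. Stochastic matrices do not increase the maximum norm, so all roundings together change each final state by at most $1/8$.

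Without rounding, each final state is within $\lambda^Rn^{3/2}\max_i|a_i|$ of $\sum_ia_i$. This is at most $1/4$ for some $R=O(\Lambda/(1-\lambda))$. Rounding to the nearest integer then gives every node the exact sum. Each message has $O(\Lambda+\ln R)$ bits. ∎
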